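# Approximation Thresholds for Selecting One DNN Ensemble for a Batch of Inference Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server can run only $B$ of its deep neural networks (DNNs), and the chosen committee must serve a whole batch of tasks on which the DNNs perform differently. The accuracy of the fused prediction is not submodular, even for conditionally independent DNNs, so selection rules usually optimize a substitute. We ask how well the accuracy itself can be optimized in polynomial time. We consider conditionally independent DNNs, $C$ equally likely classes and optimal fusion, and measure accuracy above chance. For two classes, the approximation threshold is exactly $1/2$. If each DNN's accuracy on a task is the same for both classes, it is exactly $1-1/e$. For $C$ classes, it lies between $1/(C+2)$ and $1/C$. The main tool is a Fourier representation that places the total variation distance between product distributions within a factor of two of a coverage function.**

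***Index Terms*—Ensemble selection, approximation algorithms, total variation distance, hardness of approximation**

## I. Introduction

Ensembles improve inference, but memory and response deadlines limit how many DNNs an edge server can run. Bai, Chen, Abdel-Mottaleb and Xu [1] formulate the resulting selection problem. In each time slot, one committee is chosen for a batch of tasks with different contexts, and the reward is the number of correct fused predictions. Because this reward is hard to analyze, they replace it by a sum of individual accuracies and a diversity term. Even their oracle, which knows every DNN's accuracy in every context, optimizes this substitute.

We ask what an efficient oracle could achieve for the true reward. Three obstacles arise.

1\) *Returns do not diminish.* On a binary task, one, two and three independent DNNs of accuracy $3/4$ give fused accuracies $3/4$, $3/4$ and $27/32$. Submodular maximization therefore does not apply.

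2\) *The committee is shared.* Different tasks rank the DNNs differently, so sorting does not solve the problem.

3\) *Guarantees for substitutes need not transfer.* Suppose one DNN is perfect on a single task, another has accuracy $(1+\gamma)/2$ on $\lfloor 1/(2\gamma^2)\rfloor$ tasks, and both guess elsewhere. Mutual information prefers the first, although the second gains about $1/(2\gamma)$ times as much over chance.

Our contributions are the following. Ratios refer to the gain over chance and hold up to an arbitrarily small $\varepsilon$.

- We give a deterministic algorithm with ratio $1/\min\{2C-2,\,C+2\}$ for arbitrary output distributions (Theorem 1).
- We give a randomized algorithm with ratio $1-1/e$ for two classes with symmetric errors (Theorem 2).
- We prove that exceeding $1/C$ is NP-hard for every fixed $C$ (Theorem 3). Together with the hardness of maximum coverage, this makes both two-class ratios optimal.

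Section II discusses earlier work, and Section III states the problem. Section IV develops the algorithms, Section V gives the hardness results, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Ensemble and Observation Selection

Zheng et al. [2] show that budgeted jury selection under Bayesian voting is NP-hard and select juries heuristically. ThriftLLM [3] observes that ensemble accuracy is not submodular and obtains an instance-dependent guarantee. Turkmen et al. [4] show that the most accurate models are optimal for a single task with independent voters, and use mutual information for correlated ones.

The ratio $1-1/e$ is known for two related objectives that are submodular: the performance of the committee's best member [5], and information gain under conditional independence [6]. For decision-theoretic value, Krause and Guestrin [7] prove hardness of exact optimization in naive Bayes models. To our knowledge, no approximation threshold was known for fused accuracy.

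### B. Product Distributions and Rounding

Recent papers estimate the total variation distance between product distributions up to absolute constants [9], [10], or compare it with a homogenized version [8]. A threshold requires more: a concave relaxation whose rounding loses exactly the right constant.

We use several existing tools. Lemma 1 combines classical Fourier inversion with symmetrization. Pipage rounding is due to Ageev and Sviridenko [11]. Reducing a product of cosines to powers of one cosine is Haagerup's method for the Khintchine inequality [12]. Lemma 6 is a correlation-gap bound in the sense of [13], for a function that is not submodular. Our reductions start from theorems of Chan [14] and Feige [15].

## III. System Model

### A. Tasks and DNNs

There are $M$ DNNs, $K$ tasks and $C\ge2$ classes. In [1], resource use and delay are nondecreasing functions of committee size. The constraints thus reduce to $|S|\le B$ for an integer $B$, and we assume $1\le B\le M$.

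The label of each task is uniform, which amounts to scoring by class-balanced accuracy. Given that task $k$ has label $c$, the DNN outputs are independent, as in the Dawid–Skene model [16]. DNN $m$ then has output law $P^k_{m,c}$ on a finite set, for instance labels or quantized scores. These laws may depend arbitrarily on the task's context, and they are given as rational numbers. Write $P^k_{S,c}=\bigotimes_{m\in S}P^k_{m,c}$.

### B. Utility and Problem Formulation

The optimal fusion rule returns a most likely class. Its accuracy on task $k$ is $(1+f_k(S))/C$, where

$$f_k(S)=\sum_z\max_c P^k_{S,c}(z)-1\in[0,C-1].$$

The selection problem is

$$\mathrm{OPT}=\max_{|S|\le B}f(S),\qquad f(S)=\sum_{k=1}^K f_k(S).\tag{1}$$

Any ratio achieved for $f$ is also achieved for the expected number of correct answers, $(K+f)/C$. For $C=2$, we have $f_k(S)=\mathrm{TV}(P^k_{S,1},P^k_{S,2})$. The lemmas below concern one task, so we omit $k$ in them.

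## IV. Committee Selection via Concave Relaxation

### A. A Fourier Representation

Let $(c,c')$ be a uniformly random ordered pair of distinct classes. Independently, let $t$ have the Cauchy density $1/(2\pi(t^2+1/4))$, so that $\mathbb E e^{itu}=e^{-|u|/2}$. Define

$$\phi_m=\sum_z P_{m,c}(z)^{1/2+it}\,P_{m,c'}(z)^{1/2-it},$$

omitting terms in which a probability vanishes. Cauchy–Schwarz gives $|\phi_m|\le1$. Also define

$$\tau(S)=\mathbb E\,\mathrm{TV}(P_{S,c},P_{S,c'}),\qquad g(S)=\mathbb E\,\mathrm{TV}(P_{S,c}\otimes P_{S,c'},\,P_{S,c'}\otimes P_{S,c}).$$

**Lemma 1.** We have $\tau(S)=1-\mathbb E\prod_{m\in S}\phi_m$ and

$$1-\mathbb E\prod_{m\in S}|\phi_m|\ \le\ \tau(S)\ \le\ g(S)=1-\mathbb E\prod_{m\in S}|\phi_m|^2.$$

*Proof.* For $p,q>0$,
$$\mathbb E\,p^{1/2+it}q^{1/2-it}=\sqrt{pq}\,e^{-|\ln(p/q)|/2}=\min(p,q).$$
Sum over outcomes and factor over DNNs to obtain the formula for $\tau$, and hence its lower bound. Exchanging $c$ and $c'$ conjugates $\phi_m$, which gives the formula for $g$. Finally, taking a marginal cannot increase total variation, so $\tau\le g$. □

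The two outer expressions are weighted coverage functions of $S$, and they differ by a factor of at most two. The next two lemmas relate these pairwise quantities to $f$. Let

$$\Gamma(s)=\max\Big\{s,\ \frac{(C-1)s}{C-(C-1)s}\Big\},\qquad 0\le s\le1.$$

This function is increasing, convex and $C^2$-Lipschitz.

**Lemma 2.** $f(S)\ge\Gamma(\tau(S))$.

*Proof.* Restricting the maximum in $f$ to two classes gives $f\ge\tau$. Next write $p_c=P_{S,c}(z)$. Using $\min(p_c,p_{c'})\ge p_cp_{c'}/\max_d p_d$ and then Cauchy–Schwarz,

$$C\big(C-(C-1)\tau\big)=\sum_z\sum_{c,c'}\min(p_c,p_{c'})\ge\sum_z\frac{(\sum_cp_c)^2}{\max_cp_c}\ge\frac{C^2}{1+f}.$$

Rearranging gives the other bound. □

**Lemma 3.** We have $f(S)\le(C-1)g(S)$. If $C\ge3$, then also $\sqrt{1-g(S)}\le1-f(S)/(C+1)$.

*Proof.* See Appendix A. □

### B. The General Algorithm

Put $b_m=1-|\phi_m|\in[0,1]$. For $x\in[0,1]^M$, define

$$H(x)=1-\mathbb E\prod_m(1-x_mb_m),\qquad r(x)=\Big(\mathbb E\big(1-\textstyle\sum_mx_mb_m\big)_+^2\Big)^{1/2},$$

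$$V(x)=\begin{cases}(C-1)\,(1-r(x)^2),&C\le4,\\ (C+1)\,(1-r(x)),&C\ge5.\end{cases}$$

The function $r$ is convex, being the $L^2$ norm of a nonnegative convex function. Hence $V$ is concave. Let $D_C=\min\{2C-2,\,C+2\}$.

**Lemma 4.** For all $S$ and $x$,

$$\Gamma(H(\mathbf 1_S))\le f(S)\le V(\mathbf 1_S),\tag{2}$$

$$\Gamma(H(x))\ge V(x)/D_C.\tag{3}$$

Inequality (3) holds for every joint law of $b_1,\dots,b_M\in[0,1]$.

*Proof.* Lemmas 1 and 2 give the left side of (2). Since $\prod_S(1-b_m)\ge(1-\sum_Sb_m)_+$, we have $1-g(S)\ge r(\mathbf 1_S)^2$. Lemma 3 then gives the right side.

For (3), put $s=\sum_mx_mb_m$ and $\delta=1-r(x)$. The function $u\mapsto e^{\sqrt u}$ is concave on $[0,1]$, so Jensen's inequality gives

$$1-H(x)\le\mathbb E e^{-s}\le\mathbb E e^{(1-s)_+-1}\le e^{-\delta}.$$

Thus $H\ge\delta-\delta^2/2=(1-r^2)/2$, which proves (3) for $C\le4$.

For $C\ge5$, put $y=e^\delta-1\in[0,e-1]$. Then $H\ge y/(1+y)$ and $\delta\le y/\sqrt{1+y}$, so

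$$\Gamma(H)\ge\delta\max\Big\{\frac1{\sqrt{1+y}},\ \frac{(C-1)\sqrt{1+y}}{C+y}\Big\}.$$

The first entry decreases in $y$, and the second increases on $[0,C-2]$. Both equal $\sqrt{(C-2)/(C-1)}$ at $y=1/(C-2)$. This value is at least $(C+1)/(C+2)$ because $C^2-3C-7\ge0$. □

---

**Algorithm 1** Relax and Round

1. Replace $t$ by the finitely supported variable described in the complexity analysis below.
2. Maximize $\sum_kV_k(x)$ over $\mathcal X=\{x\in[0,1]^M:\sum_mx_m=B\}$.
3. While $x$ is not integral, choose two fractional coordinates $i,j$. Consider the segment of $\mathcal X$ through $x$ in direction $e_i-e_j$, and move to the endpoint with the larger value of $\sum_k\Gamma(H_k)$.
4. Return $S=\{m:x_m=1\}$.

---

**Theorem 1 (General outputs).** For every $\varepsilon>0$, Algorithm 1 returns a feasible $S$ with $f(S)\ge(1/D_C-\varepsilon)\,\mathrm{OPT}$. It runs in deterministic time polynomial in the input length and $1/\varepsilon$.

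*Proof.* We first ignore Step 1. Along $e_i-e_j$, each $H_k$ is a quadratic with leading coefficient
$$\mathbb E\Big[b_ib_j\prod_{m\ne i,j}(1-x_mb_m)\Big]\ge0.$$
Hence $\sum_k\Gamma(H_k)$ is convex on the segment, and Step 3 never decreases it. Each move makes another coordinate integral. If $x^*$ is the point found in Step 2, Lemma 4 gives

$$f(S)\ge\sum_k\Gamma(H_k(\mathbf 1_S))\ge\sum_k\Gamma(H_k(x^*))\ge\frac1{D_C}\sum_kV_k(x^*)\ge\frac{\mathrm{OPT}}{D_C}.$$

*Complexity analysis:* Let $\vartheta$ be the largest value of $\mathrm{TV}(P^k_{m,c},P^k_{m,c'})$. If $\vartheta=0$, the problem is trivial. Otherwise $\mathrm{OPT}\ge\vartheta$, and $\log(1/\vartheta)$ is polynomial in the input length. Since $\sqrt{pq}\,|\ln(p/q)|\le|p-q|$, each $\phi_m$ is $2\vartheta$-Lipschitz in $t$. The integrands defining $H$ and $r^2$ therefore lie in $[0,1]$ and are $4M\vartheta$-Lipschitz.

Fix $\zeta\in(0,1/2]$ and $T=1/(\zeta\vartheta)$. If $\zeta\le|t|\le T$, round $|t|$ down to the grid $\zeta(1+\zeta)^i$, keeping the sign. Otherwise replace $t$ by $0$. This leaves $O(\zeta^{-1}\log T)$ values. Since $\Pr(|t|>T)=O(1/T)$ and $\mathbb E[|t|;\,|t|\le T]=O(\log T)$, both $H$ and $r^2$ change by at most $\xi=O(M\vartheta\zeta\log T)$.

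Inequality (3) and the convexity arguments remain exact. Each side of (2) loses $O(C^2\xi)$. For the right side with $C\ge5$, use $\sqrt{u^2+\xi}\le u+\xi/(2u)$ with $u=1-f_k(S)/(C+1)\ge2/(C+1)$. A polynomially large $1/\zeta$ makes the total loss $O(KC^2\xi)$ at most $\varepsilon\vartheta/2$. Evaluating the $b_m$ and solving the convex program to polynomially many bits costs at most another $\varepsilon\vartheta/2$. □

### C. Two Classes with Symmetric Errors

In [1], a DNN is described by one accuracy per context. Accordingly, let $C=2$ and suppose that DNN $m$ reports the correct label with probability $(1+\gamma_m)/2$ under either class. The number $\gamma_m$ may vary across tasks. By flipping outputs, we may assume $\gamma_m\in[0,1]$.

Now $\phi_m$ is real, and we keep its sign. Put $a_m=1-\phi_m\in[0,2]$. If $R$ contains each $m$ independently with probability $x_m$, Lemma 1 gives

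$$\mathbb E f(R)=1-\mathbb E\prod_m(1-x_ma_m).\tag{4}$$

The factors can be negative, which is the source of non-submodularity. We control them one at a time.

**Lemma 5.** Let $\kappa=1-1/e$. For a single DNN, $0<x\le1$ and real $p\ge1/x$,

$$1-\mathbb E|1-xa|^p\ge\kappa\min\{1,\gamma\sqrt{px}\}.$$

*Proof.* See Appendix B. □

This suggests the relaxation

$$J(x)=\max\Big\{\sum_m\min\{\lambda_m,\gamma_m\sqrt{x_m\lambda_m}\}:\ 0\le\lambda_m\le x_m,\ \sum_m\lambda_m\le1\Big\}.$$

The objective is jointly concave in $(x,\lambda)$ and the constraints are linear, so $J$ is concave.

**Lemma 6.** $f(S)\le J(\mathbf 1_S)$ and $\mathbb Ef(R)\ge\kappa J(x)$.

*Proof.* Let $\sigma^2=\sum_S\gamma_m^2$. The standard Hellinger bound on total variation gives

$$f(S)\le\Big(1-\prod_{m\in S}(1-\gamma_m^2)\Big)^{1/2}\le\min\{1,\sigma\}.$$

If $\sigma>0$, the choice $\lambda_m=\gamma_m^2/\sigma^2$ on $S$ shows that $J(\mathbf 1_S)\ge\min\{1,\sigma\}$.

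For the second claim, take any feasible $\lambda$. Apply the weighted AM–GM inequality, placing the unused weight on the constant $1$:

$$\prod_m(1-x_ma_m)\le\prod_{\lambda_m>0}|1-x_ma_m|\le1-\sum_{\lambda_m>0}\lambda_m\big(1-|1-x_ma_m|^{1/\lambda_m}\big).$$

Take expectations, and use (4) and Lemma 5 with $p=1/\lambda_m$. □

By concavity of $J$, independent selection thus retains a fraction $1-1/e$ of the expected gain of any random committee with the same marginals.

**Theorem 2 (Symmetric errors).** For two classes with symmetric errors and every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible $S$ with $\mathbb Ef(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$.

*Proof.* Assume $\varepsilon<1$. If $B\le\varepsilon^{-3}$, evaluate all committees exactly. Otherwise solve a convex program to find $x\in\mathcal X$ with $\sum_kJ_k(x)\ge(1-\varepsilon)\mathrm{OPT}$. Draw $R$ independently with marginals $(1-\varepsilon)x$. Return $R$ if $|R|\le B$, and $\emptyset$ otherwise.

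Since $J_k$ is concave and $J_k(0)=0$, Lemma 6 gives $\mathbb Ef(R)\ge\kappa(1-\varepsilon)^2\mathrm{OPT}$. Total variation is subadditive over products, so $f(R)\le\lceil|R|/B\rceil\,\mathrm{OPT}$.

Let $\Delta=|R|-\mathbb E|R|$. If $|R|>B$, then $\Delta\ge\varepsilon B$ and
$$\lceil|R|/B\rceil\le2+\Delta/B\le3\Delta^2/(\varepsilon B)^2.$$
As $\mathbb E\Delta^2\le B$, discarding oversized sets costs at most $3\varepsilon\,\mathrm{OPT}$ in expectation. Rescaling $\varepsilon$ finishes the proof. □

## V. Limits of Efficient Selection

### A. Hardness of Approximation

**Theorem 3 (Hardness).** For every fixed $C\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $1/C+\varepsilon$. For two classes with symmetric errors, it is NP-hard to approximate it within $1-1/e+\varepsilon$.

*Proof.* See Appendix C. □

In the hard instances for the first claim, each DNN occasionally rules out one class, so its silence is weak evidence for that class. The silences of different members can cancel. Finding members whose evidence points the same way on every task is a constraint satisfaction problem.

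### B. The Role of the Assumptions

Let the DNNs be the vertices of a graph and the tasks its edges. On each task, only the two endpoints have nonconstant outputs.

- If dependence is allowed, let the endpoints output uniform bits whose sum modulo two is the label.
- If unequal priors are allowed, take priors $(3/4,1/4)$ and conditionally independent endpoints of accuracy $3/4$. One endpoint gains nothing over the best constant guess, while two gain $3/32$.

In both cases, the gain is proportional to the number of edges inside $S$. This is the densest $B$-subgraph problem, which has no polynomial-time constant-factor approximation under the Exponential Time Hypothesis [17]. So neither assumption can simply be dropped.

## VI. Conclusions

For conditionally independent DNNs and balanced classes, a shared committee can be selected with a guarantee on its true accuracy that does not depend on the numbers of DNNs, tasks or members. For two classes, the optimal ratio is $1/2$ in general and $1-1/e$ under symmetric errors. For $C\ge3$, the optimal factor lies between $C$ and $\min\{2C-2,C+2\}$, and we have not determined its exact value.

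## Appendix A: Proof of Lemma 3

For every class $c$ and outcome $z$, we have $\max_dp_d-p_c\le\sum_{d\ne c}(p_d-p_c)_+$. Summing over $z$ and averaging over $c$ gives $f\le(C-1)\tau\le(C-1)g$.

For the second claim, let $W_{cd}$ be the probability that the optimal fusion rule returns $d$ when the label is $c$. Then $\operatorname{tr}W=1+f$. Also $W_{cd}\le W_{dd}$, because $d$ is returned only where it is most likely.

Fix $c\ne c'$ and let $s(d)=\mathbf 1\{d=c\}-\mathbf 1\{d=c'\}$. Apply the fusion rule to both halves of a sample from $P_{S,c}\otimes P_{S,c'}$, obtaining $d$ and $d'$. The statistic $\operatorname{sign}(s(d)-s(d'))$ lies in $[-1,1]$ and changes sign when the halves are exchanged. Its mean is therefore at most the distance $g_{cc'}$ that appears in the definition of $g$. Computing this mean gives

$$1-g_{cc'}\le(1-W_{cc})(1-W_{c'c'})+W_{cc'}+W_{c'c}-W_{cc'}W_{c'c}.$$

Put $u=\sum_c(1-W_{cc})=C-1-f$. Summing over ordered pairs,

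$$C(C-1)(1-g)\le u^2+2u-\operatorname{tr}[(I-W)^2].\tag{5}$$

*Case 1: $f\le(C-1)/(C+1)$.* Write $W=\mathbf 1w^\top-Z$ with $w_d=W_{dd}$. The matrix $Z$ has nonnegative entries, and $Z\mathbf 1=f\mathbf 1$. Hence

$$\operatorname{tr}(W^2)=(1+f)^2-2f(1+f)+\operatorname{tr}(Z^2)\ge1-f^2.$$

Substituting in (5),

$$1-g\le1-\frac{2f}C+\frac{2f^2}{C(C-1)}\le1-\frac{2f}{C+1}\le\Big(1-\frac f{C+1}\Big)^2.$$

*Case 2: $f\ge(C-1)/(C+1)$.* Now $0\le u\le u_0=C(C-1)/(C+1)$. We have $\operatorname{tr}[(I-W)^2]\ge\sum_c(1-W_{cc})^2\ge u^2/C$. By (5), it suffices to show that

$$\frac{u^2}{C^2}+\frac{2u}{C(C-1)}-\frac{(u+2)^2}{(C+1)^2}\le0.$$

The left side is convex in $u$ and negative at $0$. At $u_0$, after multiplication by $(C+1)^2$, it equals

$$C^2+3-\Big(C+\frac2{C+1}\Big)^2\le3-\frac{4C}{C+1}\le0,$$

since $C\ge3$. □

## Appendix B: Proof of Lemma 5

The case $\gamma=0$ is trivial. For $0<\gamma<1$, we have $\phi=\rho\cos(wt)$ with $\rho=\sqrt{1-\gamma^2}$ and $w=\ln\frac{1+\gamma}{1-\gamma}$. The angle $\psi=wt \bmod 2\pi$ has Fourier coefficients $e^{-|j|w/2}$. Its density relative to the uniform law is thus the Poisson kernel $\gamma/(1-\rho\cos\psi)$.

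Write $\langle\cdot\rangle$ for the average over uniform $\psi$, with $a=1-\rho\cos\psi$. Then, for any continuous function $\chi$ on $(0,2)$,

$$\mathbb E\chi(a)=\gamma\,\langle\chi(a)/a\rangle.\tag{6}$$

This also holds for $\gamma=1$, where $a=1$. The left side of the lemma therefore equals $\gamma I$, where

$$I=\Big\langle\frac{1-|1-xa|^p}{a}\Big\rangle.$$

*Case 1: $p\le2$.* Then $(x,p)\in[1/2,1]\times[1,2]$. Since $\sqrt{px}\le(1+px)/2$, it suffices to prove $I\ge\kappa(1+px)/2$ on this rectangle. The left side is concave in each variable separately, and the right side is affine in each. So only the corners need checking:

| $(x,p)$ | $(1/2,1)$ | $(1/2,2)$ | $(1,2)$ | $(1,1)$ |
|---|---|---|---|---|
| $I$ | $1/2$ | $3/4$ | $1$ | at least $2/\pi$ |
| $\kappa(1+px)/2$ | $3\kappa/4$ | $\kappa$ | $3\kappa/2$ | $\kappa$ |

For the last corner, pairing $\psi$ with $\psi+\pi$ gives

$$I=\Big\langle\frac1{1+\rho|\cos\psi|}\Big\rangle\ge\Big\langle\frac1{1+|\cos\psi|}\Big\rangle=\frac2\pi.$$

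All four inequalities hold because $\kappa<2/\pi<2/3$.

*Case 2: $p>2$ and $\gamma^2px\ge1$.* Let $v=1-xa\in(-1,1)$ and $z=1/(1-v^2)\ge1$. The standard integrals $\langle a^{-1}\rangle=\langle(2-a)^{-1}\rangle=\gamma^{-1}$ and $\langle a^{-2}\rangle=\gamma^{-3}$, together with (6), give $\mathbb Ea^{-1}=\gamma^{-2}$ and $\mathbb E(2-a)^{-1}=1$. Hence

$$2\,\mathbb Ez=\mathbb E\frac1{xa}+\mathbb E\frac1{2-xa}\le\frac1{x\gamma^2}+1\le p+1.$$

We have $|v|^p=h(z)$, where $h(z)=(1-1/z)^{p/2}$. This function is increasing, convex on $[1,(p+2)/4]$, and concave afterwards.

Let $\ell$ be the tangent to $h$ at $z_0=(p+1)/2$. It lies above $h$ on the concave part, which contains $z_0$. Since $\ell(1)=h(z_0)/(p+1)\ge0=h(1)$, it also lies above $h$ on the convex part. Therefore

$$\mathbb E|v|^p\le\ell(\mathbb Ez)\le h(z_0)=\Big(\frac{p-1}{p+1}\Big)^{p/2}\le\frac1e.$$

*Case 3: $p>2$ and $\gamma^2px<1$.* We first show that $I$ is nondecreasing in $\rho$. Write

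$$I=x\,\langle G(1-x+x\rho\cos\psi)\rangle,\qquad G(v)=\frac{1-|v|^p}{1-v}.$$

On $[0,1)$, the function $G(v)=p\int_0^1(1-\lambda+\lambda v)^{p-1}d\lambda$ is convex. The sum $G(v)+G(-v)=2(1-v^p)/(1-v^2)$ is nondecreasing there, since it is twice a secant slope of the convex function $y^{p/2}$. Thus $G'(-v)\le G'(v)$ for $v\ge0$.

For $\mu,s\ge0$ with $\mu+s<1$, it follows that

$$G'(\mu-s)\le G'(|\mu-s|)\le G'(\mu+s).$$

So $G(\mu+s)+G(\mu-s)$ is nondecreasing in $s$. Taking $\mu=1-x$ and pairing $\psi$ with $\psi+\pi$ proves the monotonicity of $I$.

Now let $\gamma_0=(px)^{-1/2}\in(\gamma,1]$. Case 2 at $\gamma_0$ and monotonicity give $I\ge\kappa/\gamma_0$. Hence $\gamma I\ge\kappa\gamma\sqrt{px}$. □

## Appendix C: Proof of Theorem 3

If every $\gamma_m$ is $0$ or $1$ on every task, then (1) is maximum coverage. This is NP-hard to approximate within $1-1/e+\varepsilon$ [15], which proves the second claim.

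For the first claim we use Chan's theorem [14, Theorem 1.1]:

> Let $G$ be a finite abelian group, $n\ge3$, and $A$ a proper subgroup of $G^n$ on which every two coordinates are jointly uniform. Consider systems of constraints, each requiring that the values of $n$ distinct $G$-valued variables lie in a specified coset of $A$. For every sufficiently small $\eta>0$, it is NP-hard to distinguish systems in which some assignment satisfies a fraction at least $1-\eta$ of the constraints from those in which every assignment satisfies a fraction at most $|A|/|G|^n+\eta$.

Assume $\varepsilon<1/4$. Take $G=\mathbb Z_C$, $n=2^j$, and

$$A=\Big\{\Big(u+\sum_{i\in T}w_i\Big)_{T\subseteq[j]}:\ u,w_1,\dots,w_j\in\mathbb Z_C\Big\}.$$

Every two coordinates are jointly uniform, and $|A|=C^{j+1}$. Choose $j\ge2$ so that $2|A|e^{-2\varepsilon^2n}\le\varepsilon$, and choose $\eta\le\min\{\varepsilon,|A|C^{-n}\}$.

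*Construction.* Given a system of $N$ constraints, create one task per variable. Create one DNN for each pair consisting of a constraint and a pattern of $n$ values satisfying it. Set $B=N$ and $\beta=\varepsilon/(CN)$.

Outputs are binary. Suppose a DNN's pattern gives variable $v$ the value $c$. On task $v$, it outputs $1$ with probability $0$ under label $c$, and with probability $\beta$ under every other label. On tasks outside its constraint it always outputs $0$.

*Value of a committee.* Fix $S$ with $|S|\le N$. Let $d_v\le N$ be the number of members whose constraint contains $v$. Let $d_v^*$ be the largest number of them that give $v$ the same value. The contributions to $\sum_z\max_cP^v_{S,c}(z)$ are as follows.

- The all-zero outcome contributes $(1-\beta)^{d_v-d_v^*}$.
- Each of the $d_v$ possible outcomes with a single $1$ contributes between $\beta-\beta^2d_v$ and $\beta$.
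- All other outcomes together contribute at most $C\beta^2d_v^2/2$.

Hence $|f_v(S)-\beta d_v^*|\le C\beta^2d_v^2\le\varepsilon\beta d_v$, and so

$$\Big|f(S)-\beta\sum_vd_v^*\Big|\le\varepsilon\beta nN.\tag{7}$$

The sum $\sum_vd_v^*$ is the maximum, over assignments, of the total number of agreements between the assignment and the patterns in $S$.

*Completeness.* Suppose an assignment satisfies at least $(1-\eta)N$ constraints. Select its pattern in each of them. By (7), $\mathrm{OPT}\ge(1-2\varepsilon)\beta nN$.

*Soundness.* Suppose that no assignment satisfies more than $2|A|C^{-n}N$ constraints. Fix an assignment and put $\alpha=1/C+\varepsilon$. Call a DNN *close* if its pattern agrees with the assignment in at least $\alpha n$ positions.

Perturb the variables independently: keep each value with probability $\alpha$, and otherwise replace it by a uniformly random different value. The result matches a given close pattern exactly with probability at least

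$$\alpha^{\alpha n}\Big(\frac{1-\alpha}{C-1}\Big)^{(1-\alpha)n}=C^{-n}e^{n\,\mathrm{KL}(\alpha\|1/C)}\ge C^{-n}e^{2\varepsilon^2n},$$

by Pinsker's inequality. Distinct patterns of one constraint cannot be matched simultaneously. Comparing with the bound on satisfied constraints, the number of close DNNs is at most $2|A|e^{-2\varepsilon^2n}N\le\varepsilon N$.

Every feasible $S$ therefore has at most $(\alpha+\varepsilon)nN$ agreements with any assignment. By (7), $\mathrm{OPT}\le(1/C+3\varepsilon)\beta nN$. The ratio of the soundness and completeness bounds tends to $1/C$ as $\varepsilon\to0$. □
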